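\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\Po}{\operatorname{Po}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bBP}{b_{\rm BP}}

\title{Exactness and failure of belief propagation\\ for partitioning random graphs of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of an Erd\H{o}s--R\'enyi graph of mean degree $\alpha$ into groups of relative sizes $s\le1/2$ and $1-s$, with as few edges as possible between them. For every sufficiently large constant $\alpha$ we locate the end of the phase in which belief propagation (BP) solves this problem. It lies within $O(\log^2\alpha/\alpha)$ of an explicit size $s_*\sim1/(2\sqrt{\alpha\log\alpha})$. Below this window a stable BP fixed point gives the exact limit of the optimal cost, and BP attains it to any fixed accuracy in linear time. Above the window every fixed point of the required size is unstable, and no asymptotically optimal algorithm has bounded average sensitivity to the addition of an edge. For an unbounded open set of degrees we also find, inside the window, an interval of sizes of length of order $1/\alpha$ on which a stable fixed point strictly overestimates the cost. Stability therefore does not imply exactness, and the replica symmetric cost is not always a lower bound.
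\end{abstract}

\section{Introduction}

Statistical physics has treated graph partitioning as a disordered system since the work of Fu and Anderson \cite{FA}. The interactions are ferromagnetic, and all the frustration comes from one global constraint on the sizes of the groups. \v{S}ulc and Zdeborov\'a \cite{SZ} brought this constraint into the zero temperature cavity method \cite{MP} and computed a phase diagram for Erd\H{o}s--R\'enyi graphs. It has three regions. At small degree no edge needs to be cut. At intermediate degree belief propagation (BP) is stable and is predicted to give the optimal cost. Beyond a line $\alpha_c(m)$, found numerically, BP is unstable and the problem is predicted to be glassy.

The obstacle to a proof is that the constraint cannot be exchanged for an external field. In a uniform field the unconstrained optimum puts all vertices in one group, so the state described by BP is only metastable. One has to show that it nevertheless beats every partition with the same group sizes. We prove this at large degree, almost up to the instability. We also prove that it can be false just before the instability.

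\subsection{Partitioning problem: Setting and cavity prediction}

Let $G$ be the random graph on $N$ vertices with edge probability $\alpha/N$. Throughout, $\alpha$ is fixed while $N\to\infty$. A partition of magnetization $m\in[0,1)$ has a smaller group $S$ of relative size $s=(1-m)/2$. The optimal cost is
\[
 b_N(m)=\frac1N\min\{\cut(S):|S|=\lfloor sN\rfloor\},
\]
where $\cut(S)$ counts the edges leaving $S$.

Write $[x]=\max(-1,\min(1,x))$ and $x_-=\max(-x,0)$. A \emph{fixed point} at field $h\in\mathbb R$ is a law satisfying
\begin{equation}\label{rde}
 X\overset{d}{=}-h+\sum_{k=1}^{D}[X_k],
\end{equation}
where $D\sim\Po(\alpha)$ and the $X_k$ are independent copies of $X$. This is the equation solved by population dynamics in \cite{SZ}, with the sign of $h$ reversed. The field $X$ is the cost of putting a vertex into $S$. Iteration from $X=+\infty$ decreases to a limit, the \emph{plus fixed point}. Vertices of zero field may lie on either side, so we say that a fixed point \emph{carries} $m$ if $\P(X<0)\le s\le\P(X\le0)$. Its Bethe cost is then
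\begin{equation}\label{bethe}
 \bBP=hs-\E X_-+\frac\alpha2\,\E\big([X_1]+[X_2]\big)_- .
\end{equation}

Let $R_k$ be the maximum minus the minimum of the walk $0,X_1,\dots,X_1+\dots+X_k$. A change of a message can travel along a path only while such a walk fits into the interval $(-1,1)$. We therefore express the noise propagation test of \cite{SZ}, the analogue of the de Almeida--Thouless condition \cite{AT}, through
\[
 \lambda(w)=\alpha\lim_{k\to\infty}\P(R_k<w)^{1/k}.
\]
The limit exists by submultiplicativity. A fixed point is \emph{stable} if $\lambda(2)<1$, and \emph{unstable} if $\lambda(w)>1$ for some $w<2$.

We also need a description of the transition that does not mention BP. A \emph{rule} assigns a set $S(G,\xi)$ to the graph and an independent random seed $\xi$. Its running time is unrestricted. It is \emph{optimal} if $|S|/N\to s$ and $\cut(S)/N-b_N(m)\to0$ in probability. Its \emph{sensitivity} is
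\[
 \E\,\big|S(G+ab,\xi)\,\triangle\,S(G,\xi)\big|,
\]
where $ab$ is a uniformly random pair of vertices. This is a version of the average sensitivity of \cite{VY}. It plays the role of a zero temperature spin glass susceptibility.

\subsection{Previous results on partitioning random graphs}

The cost vanishes as long as the giant component fits into the larger group. For bisection this means $\alpha<2\log2$ \cite{LM}. Percus et al.\ \cite{Percus} argued from the structure of the giant component that a replica symmetric phase continues for some unspecified distance above that threshold, and that nearly optimal bisections can be found there in polynomial time. For fixed $m$ and $\alpha\to\infty$, the cost is known up to $o(\sqrt\alpha)$ in terms of Parisi formulas \cite{DMS,JS}. That regime lies deep in the predicted glassy region. None of these results locates the line $\alpha_c(m)$.

Exact cavity formulas have been proved in neighbouring models. Coja-Oghlan, Cooley, Kang and Skubch \cite{CCKS} computed the bisection width in the presence of a strong planted partition, using integer messages. Gheissari, Perkins and Yap \cite{GPY} computed the free energy at fixed magnetization on random regular graphs, at positive temperatures down to the reconstruction threshold. For many diluted spin glasses the replica symmetric energy is a rigorous lower bound \cite{FL}. The same property was assumed for partitioning in \cite{SZ}.

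\subsection{Contribution of this article}

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $I=\varphi\circ\Phi^{-1}$. For large $\alpha$ define $s_*<1/2$ by
\begin{equation}\label{sstar}
 2\sqrt\alpha\,I(s_*)=1,\qquad\text{so that}\qquad s_*\sim\frac1{2\sqrt{\alpha\log\alpha}} .
\end{equation}

\begin{theorem}\label{main}
There are absolute constants $\alpha_0$ and $C$ such that the following holds for all $\alpha\ge\alpha_0$ and $m\in[0,1)$, with $s=(1-m)/2$.
\begin{enumerate}
\item[(a)] Suppose $s\le s_*-C\log^2\alpha/\alpha$. Then for some $h$ the plus fixed point carries $m$ and is stable, and $b_N(m)\to\bBP$ in probability. There is an optimal rule of bounded sensitivity. For every $\eta>0$, BP with a bounded number of rounds yields, with high probability, a partition whose cost is within $\eta$ of $b_N(m)$.
\item[(b)] Suppose $s\ge s_*+C\log\alpha/\alpha$. Then every fixed point that carries $m$ is unstable, and the sensitivity of every optimal rule tends to infinity with $N$.
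\end{enumerate}
\end{theorem}

Along a line of fixed $m$ close to $1$, the transition is therefore at
\[
 \alpha\sim\frac1{2(1-m)^2\log\frac1{1-m}} ,
\]
whereas the cost becomes positive already at $\alpha\sim\log\frac1{1-m}$.

One might expect the window in Theorem \ref{main} to come only from the proof, with BP exact whenever it is stable. This is false.

\begin{theorem}\label{fail}
For every sufficiently large integer $h$ there are $\alpha_h>h$, $\eta_h>0$ and an interval $\mathcal M_h\subset(0,1)$ of length $1/(5\alpha_h)$ with the following property. For all $\alpha\in(\alpha_h,\alpha_h+\eta_h)$ and $m\in\mathcal M_h$, the plus fixed point at field $h$ is stable and carries $m$, but with high probability
\[
 b_N(m)\le\bBP-\eta_h .
\]
\end{theorem}

In the interior of $\mathcal M_h$ no other field has a plus fixed point that carries $m$, by monotonicity in $h$. So the conclusions of (a) and (b) both fail there, and the width of the window is optimal up to the factor $\log^2\alpha$.

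The lower bound in Theorem \ref{main}(a) has two steps. The BP messages define a flow, which proves optimality among subsets of the set that BP selects in a slightly stronger field. The flow is related to the balanced allocations of \cite{Hajek,AS} and to the ranking by marginal cost in \cite{Percus}. A layering argument then shows that a competitor gains nothing by leaving that set. Part (b) rests on Proposition \ref{nec}, which holds for every $\alpha$. It is in the spirit of the endogeny criteria of \cite{AB} and of the derivation of BP from replica symmetry in \cite{CP}.

Both theorems concern large degree. They do not determine the value $\alpha_c(0)\approx1.472$ reported in \cite{SZ}. Part (b) establishes instability and diverging sensitivity. It does not determine the cost in that region or prove computational hardness.

\section{Cavity equations at fixed magnetization}

\subsection{Messages and energy on the tree}

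Let $\T$ be the Galton--Watson tree with $\Po(\alpha)$ offspring and root $o$. It is the local limit of $G$. We use three standard facts.
\begin{itemize}
\item $\T$ is unimodular, that is, it satisfies the mass transport principle \cite{AL}.
\item By the Mecke formula \cite{LP}, an expected sum over paths of length $k$ from $o$ equals $\alpha^k$ times an expectation in which the trees hanging from the path are independent copies of $\T$.
\item A decoration of $\T$ that is a measurable equivariant function of the tree and of i.i.d.\ labels can be approximated by functions of finite radius. Letting the radius grow slowly gives a decoration of $G$ that converges to it locally in probability. We call this \emph{transferring} the decoration to $G$.
\end{itemize}
Error terms $o(N)$ are meant in probability and are uniform over the sets considered. Any $o(N)$ vertices of $G$ meet $o(N)$ edges.

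Given vertex fields $H_i$ and messages $u_{i\to j}\in[-1,1]$, put
\[
 x_{i\to j}=-H_i+\sum_{k\in\partial i\setminus j}u_{k\to i},\qquad X_i=-H_i+\sum_{k\in\partial i}u_{k\to i}.
\]
The \emph{BP equations} are $u_{i\to j}=[x_{i\to j}]$. The energy of a set is $f(S)=\cut(S)-\sum_{i\in S}H_i$. On an infinite tree, $S$ is a \emph{ground state} if no change of finitely many vertices lowers the energy. The energy density is
\[
 \mathsf e(S)=\tfrac12\E\,\#\{\text{cut edges at }o\}-\E\,H_o1_{o\in S}.
\]
Call an edge $ij$ \emph{defective} if $i\in S$, $j\notin S$ and $u_{j\to i}<1$.

\begin{lemma}\label{energy}
Let $(H,u,S)$ be a unimodular decoration of $\T$ with $H$ bounded and $\{X_i<0\}\subseteq S\subseteq\{X_i\le0\}$. Then
\[
 \mathsf e(S)\le-\E(X_o)_-+\tfrac12\E\sum_{j\in\partial o}(u_{o\to j}+u_{j\to o})_-+\E\,\#\{\text{defective edges at }o\}.
\]
Equality holds if the BP equations hold and no edge is defective. If the BP equations hold and no $X_i$ vanishes, then no edge is defective and $S$ is a ground state.
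\end{lemma}

\begin{proof}
By mass transport, $\mathsf e(S)=-\E(X_o)_-+\frac12\E\sum_{j\in\partial o}\beta_{oj}$, where
\[
 \beta_{ij}=1_{ij\text{ is cut}}-u_{j\to i}1_{i\in S}-u_{i\to j}1_{j\in S}.
\]
Put $v=u_{i\to j}+u_{j\to i}$. We have $\beta_{ij}=-v$ if both ends lie in $S$, and $\beta_{ij}=0$ if neither does. On a cut edge that is not defective, $\beta_{ij}=0=v_-$. On a defective edge, $\beta_{ij}\le2$. This proves the inequality.

Under the BP equations, $X_i\le0$ implies $v\le0$, and $X_i\ge0$ implies $v\ge0$. This gives the case of equality. If $X_i<0<X_j$, then $v=0$, so $x_{j\to i}>-u_{i\to j}=[x_{j\to i}]$ and $u_{j\to i}=1$.

Finally, take a finite subtree and treat the incoming messages as external fields. By dynamic programming, $X_i$ is the optimal energy with $i$ inside the set minus the optimal energy with $i$ outside. If no $X_i$ vanishes, the restriction of $S$ is thus the unique minimizer. Apply this to a subtree containing the changed vertices and their neighbours.
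\end{proof}

\subsection{Stability at large degree}

In this subsection $\alpha$ is large, implicit constants are absolute, and
\[
 \eps=\log^{3/2}\alpha/\sqrt\alpha .
\]

\begin{lemma}\label{soft}
There is a constant $C_0\ge1$ such that every fixed point other than $X\equiv0$ satisfies $\alpha\P(|X|<1)\le C_0\sqrt\alpha$.
\end{lemma}

\begin{proof}
Put $w=\E[X]^2$, the second moment of the message. Then
\[
 1-2w\le\E\cos X\le|\E e^{iX}|=\exp\big(-\alpha\E(1-\cos[X])\big)\le e^{-\alpha w/3}.
\]
For large $\alpha$ this forces $w=0$ or $w\ge1/4$. In the second case $X+h$ is compound Poisson, with jumps bounded by $1$ and variance at least $\alpha/4$. The Berry--Esseen theorem gives the claim.
\end{proof}

Call a variable $X=-H+\sum_{k\le D}u_k$ \emph{regular} if
\begin{itemize}
\item $D\sim\Po(\alpha)$ and the $u_k$ are i.i.d.\ in $[-1,1]$ with $\alpha\P(|u_1|<1)\le C_0\sqrt\alpha$;
\item $H$ is independent of them and lies in an interval of length $1$.
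\end{itemize}
Let $W$ be the sum of those $u_k$ that equal $\pm1$. It is independent of $Y=X-W$. Define
\[
 \rho_+=\E\max_{w\in\Z,\ |w+Y|\le3}\P(W=w),
\]
and define $\rho_-$ in the same way with a minimum. A half-open interval of length $2$ contains exactly two points of $Y+\Z$. So if it lies in $[-3,3]$, it contains $X$ with probability at most $2\rho_+$.

\begin{lemma}\label{llt}
If $X$ is regular and $\P(X<0)\le p\le\P(X\le0)$ for some $p\le1/2$, then
\[
 2\alpha\rho_\pm=2\sqrt\alpha\,I(p)\,(1+O(\eps))+O(\alpha^{-2}).
\]
\end{lemma}

\begin{proof}
The variable $W$ is a difference of independent Poisson variables, with variance $\sigma^2=\alpha-O(\sqrt\alpha)$. For $w\in\Z$ and $y=(w-\E W)/\sigma$ we have
\begin{equation}\label{local}
 \P(W=w)=\frac{\varphi(y)}\sigma(1+O(\eps))+O(\alpha^{-5}),\qquad
 \P(W\le w)=\Phi(y)(1+O(\eps))+O(\alpha^{-5}).
\end{equation}
This is Cram\'er's argument \cite{Petrov}. For $|y|\le4\sqrt{\log\alpha}$, tilt the law exponentially so that its mean is $w$. The tilted law is again a difference of Poisson variables, and Fourier inversion gives it mass $(2\pi\sigma^2)^{-1/2}(1+O((1+|y|)/\sigma))$ at $w$. Undoing the tilt contributes $\exp(-y^2/2+O(|y|^3/\sigma))$. Larger $|y|$ have total probability $O(\alpha^{-5})$ by Chernoff's bound. Summation gives the second formula.

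A bounded shift of $w$ is absorbed by the errors in \eqref{local}. With $z=\E X/\sigma$ and $\zeta=(Y-\E Y)/\sigma$ we obtain
\[
 \rho_\pm=\sigma^{-1}\E\varphi(z+\zeta)(1+O(\eps))+O(\alpha^{-5}),\qquad
 p=\E\Phi(-z-\zeta)(1+O(\eps))+O(\alpha^{-5}).
\]
Here $\E\zeta=0$ and $\E\zeta^2=O(\alpha^{-1/2})$. By Bernstein's inequality, $|\zeta|\le\alpha^{-1/5}$ except with probability $O(\alpha^{-10})$. If $|z|\le5\sqrt{\log\alpha}$, a second order expansion removes $\zeta$ from both formulas at a relative cost $O(\log\alpha/\sqrt\alpha)$. For larger $|z|$ it can be removed at an additive cost $O(\alpha^{-5})$.

Finally, $I(\Phi(-z))=\varphi(z)$. The function $I$ is concave and symmetric and vanishes at $0$ and $1$. Hence $|I(q)-I(q')|\le I(|q-q'|)$, and $|qI'(q)|\le2I(q)$ for $q\le2/3$. It follows that $I(p)=\varphi(z)(1+O(\eps))+O(\alpha^{-4})$.
\end{proof}

The function $I$ increases on $[0,1/2]$, and $I'\sim\sqrt{\log\alpha}$ near $s_*$. We can therefore fix a constant $C_1$ such that, with $s_\pm=s_*\pm C_1\log\alpha/\alpha$ and in the setting of Lemma \ref{llt},
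\begin{equation}\label{sides}
 p\le s_-\ \Longrightarrow\ 2\alpha\rho_+\le1-\eps,\qquad\qquad p\ge s_+\ \Longrightarrow\ 2\alpha\rho_->1 .
\end{equation}

\begin{lemma}\label{walk}
A walk whose steps are independent and regular, each with $2\rho_+\le q$, satisfies $\P(R_k<2)\le(k+1)q^k$. A regular fixed point satisfies $\lambda(2)\le2\alpha\rho_+$ and $\lambda(2-2\eta)\ge4^{-\eta}\,2\alpha\rho_-$ for $0<\eta<1/2$.
\end{lemma}

\begin{proof}
There are $k+1$ choices for a time at which the walk is minimal. Reveal the steps outwards from that time. If $R_k<2$, each must fall in a prescribed half-open interval of length $2$ inside $[-2,2]$. This gives both upper bounds.

For the lower bound, start the walk at a uniform point of $(-1/2,1/2)$ and ask that it stay in $(-1+\eta,1-\eta)$. Condition on the starting point and on the parts $Y$ of all steps. Each position then lies in a known coset of $\Z$. The coset has two points in the interval, unless it is within $\eta$ of $\Z$, in which case it has one. Every move between such points has probability at least the minimum in the definition of $\rho_-$. For fixed $Y$'s, the number of one-point cosets has mean $2\eta k$ over the starting point. Jensen's inequality gives $\P(R_k<2-2\eta)\ge2^{-2\eta k}(2\rho_-)^k$.
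\end{proof}

The fixed point $X\equiv0$ has $\lambda=\alpha$, and all others are regular by Lemma \ref{soft}. So \eqref{sides} and Lemma \ref{walk} prove the first assertion of Theorem \ref{main}(b).

\section{BP as an exact solver}

This section proves Theorem \ref{main}(a). To break ties we fix $\tau\in(0,1)$ and use the fields $H_i=h+\tau U_i$, with $U_i$ independent and uniform on $[0,1]$. We write $f_h$ for the corresponding energy. At the end we let $\tau\to0$.

\begin{algorithm}[h]
\caption{BP from the plus state, with parameters $h,\tau,t$}\label{alg}
\begin{algorithmic}
\STATE Draw the labels $U_i$ and set every message to $1$
\FOR{$t-1$ rounds}
\STATE $u_{i\to j}\gets[x_{i\to j}]$ on all directed edges in parallel
\ENDFOR
\RETURN $\{i:X_i<0\}$
\end{algorithmic}
\end{algorithm}

\subsection{Dependence on the external field}

Let $X^{h,t}$ be the field that Algorithm \ref{alg} computes at the root of $\T$. It is nonincreasing in $t$ and strictly decreasing in $h$. The limits as $t\to\infty$ solve the BP equations. We write $X^h=X^{h,\infty}$ and $s(h)=\P(X^h<0)$. All these fields have densities bounded by $1/\tau$.

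Put $\bar h=\sup\{h:s(h)\le s_-\}$. Since $s(-1)=0$ and $s(h)\ge\P(D<h)$, this number is bounded uniformly in $\tau$.

\begin{lemma}\label{branch}
For $h\le h'\le\bar h$ the following hold.
\begin{enumerate}
\item[(i)] Each $X^{h,t}$, $1\le t\le\infty$, is regular with $2\alpha\rho_+\le1-\eps$.
\item[(ii)] $\E(X^h-X^{h'})\le(h'-h)/\eps$.
\item[(iii)] The function $s(\cdot)$ is continuous on $(-\infty,\bar h]$, and $s(\bar h)=s_-$.
\item[(iv)] Almost surely all limiting messages are continuous in the field on $(-\infty,\bar h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $(h,t)$ \emph{safe} if $\P(X^{h,t}<0)\le s_-$. Safety is inherited by smaller $h$ and $t$. The function $s(\cdot)$ is an increasing limit of continuous functions, so all pairs with $h\le\bar h$ are safe.

The variable $X^{h,1}$ is regular. If $X^{h,t}$ is regular and safe, then \eqref{sides} gives $\alpha\P(|X^{h,t}|<1)\le2\alpha\rho_+\le1-\eps$, so $X^{h,t+1}$ is regular. The bound on $\P(|X^{h,t}|<1)$ passes to the limit, so $X^h$ is regular too. This proves (i).

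For any $h\le h'$ put $d_t=\E(X^{h,t}-X^{h',t})$. Then $d_1=h'-h$ and
\[
 d_{t+1}=h'-h+\alpha\,\E\big([X^{h,t}]-[X^{h',t}]\big).
\]
Suppose $(h',t)$ is safe. Interpolate between the two fields by $X_r$, $0\le r\le1$. Here the root uses $h+r(h'-h)$, and each child independently sends its $h'$-message $u'$ with probability $r$ and its $h$-message $u$ otherwise. The variable $X_r$ is regular and at least $X^{h',t}$, so \eqref{sides} applies to it. With $(u,u')$ independent of $X_r$,
\[
 -\frac{d}{dr}\E\,[X_r]=(h'-h)\P(|X_r|<1)+\alpha\,\E\int_{u'}^{u}\P(|X_r+y|<1)\,dy\le\frac{1-\eps}\alpha\,d_t .
\]
Thus $d_{t+1}\le h'-h+(1-\eps)d_t$, and by induction $d_{t+1}\le(h'-h)/\eps$. This proves (ii).

Integrating over the label of the root gives $\P(X^{h',t}<0)\le\P(X^{h,t}<0)+d_t/\tau$. So $s(\cdot)$ is continuous up to $\bar h$. If $s(\bar h)<s_-$, take $h=\bar h$ and $h'=\bar h+\tau\eps(s_--s(\bar h))$. The same induction shows that every $(h',t)$ is safe, contrary to the definition of $\bar h$. This proves (iii).

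Let $\mathcal J\le2$ be the expected total size of the jumps of $h\mapsto[X^h]$ on $(-\infty,\bar h)$. By (ii), a given $h$ is almost surely not a jump. So every jump at the root comes from exactly one child. With $u(\cdot)$ an independent copy of the message, the Mecke formula and (i) give
\[
 \mathcal J=\alpha\,\E\sum_{h<\bar h}\big([X^h+u(h-)]-[X^h+u(h+)]\big)\le(1-\eps)\mathcal J .
\]
Hence $\mathcal J=0$, and (iv) follows by unimodularity.
\end{proof}

\subsection{Layers and a flow}

Set
\[
 \delta=\frac{200\log\alpha}\alpha,\qquad\kappa=\lceil3\alpha\delta\rceil,\qquad\Delta=24\kappa,\qquad J=\lceil\log_2(4\alpha^2)\rceil .
\]
We choose $C$ so large that the hypothesis of Theorem \ref{main}(a) implies $s+(J+1)\Delta/\alpha<s_-$. By Lemma \ref{branch} there are fields $h=h_{-1}<h_0<\dots<h_J<\bar h$ with
\[
 s(h_j)=s+(j+1)\Delta/\alpha .
\]
Let $S_j=\{i:X_i^{h_j}<0\}$, and call $L_j=S_j\setminus S_{j-1}$ the $j$-th \emph{layer}. By Lemma \ref{energy}, $S_j$ is a ground state of $f_{h_j}$. Our candidate for the optimum is $S_{-1}$.

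Call a rooted tree \emph{$j$-good} if its root field exceeds $1$ at $h_{j-1}$ and is below $-1$ at $h_j$. If a branch of $\T$ is $j$-good, its root lies in $L_j$, whatever the rest of $\T$ looks like. By Lemma \ref{branch}(i),
\begin{equation}\label{good}
 \P(\T\text{ is }j\text{-good})\ge(\Delta-2)/\alpha .
\end{equation}
Together with Lemma \ref{branch}(ii), the case $j=0$ gives
\begin{equation}\label{slack}
 h_0-h\ge\eps\alpha\,\E\big([X^h]-[X^{h_0}]\big)\ge2\eps(\Delta-2)\ge1/\alpha .
\end{equation}

By Lemma \ref{branch}(iv), each $i\in S_J$ has a unique $\theta_i<h_J$ with $X_i^{\theta_i}=0$. Put $\theta_i=\infty$ for $i\notin S_J$. For $i\in S_J$ and $k\in\partial i$, let $\psi_{ik}$ be the message $u_{k\to i}$ at field $\theta_i$.

\begin{lemma}\label{flow}
For $i\in S_J$ we have $\sum_{k\in\partial i}\psi_{ik}=\theta_i+\tau U_i$. Moreover $\psi_{ik}=1$ if $\theta_k>\theta_i$, and $\psi_{ik}=-\psi_{ki}$ if $k\in S_J$.
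\end{lemma}

\begin{proof}
The first identity says that $X_i^{\theta_i}=0$. At the field $\theta_i$ we therefore have $x_{i\to k}=-\psi_{ik}\in[-1,1]$, and so $X_k=x_{k\to i}-[x_{k\to i}]$. If $\theta_k>\theta_i$, this is positive and $\psi_{ik}=1$. If $\theta_k<\theta_i$, it is negative and $\psi_{ik}=-1$. If $\theta_k=\theta_i$, then $\psi_{ki}=[x_{i\to k}]=-\psi_{ik}$.
\end{proof}

A typical vertex has about $\Delta$ neighbours in each layer. We now isolate the exceptions. Let $Z_0=\emptyset$. For $1\le j\le J$, let $Z_j$ consist of the vertices that have
\begin{itemize}
\item degree above $2\alpha$, or
\item fewer than $\Delta/2$ neighbours in $L_j$, or
\item at least $\Delta/4$ neighbours in $Z_{j-1}$.
\end{itemize}

\begin{lemma}\label{finite}
Almost surely all connected components of $Z_J$ in $\T$ are finite.
\end{lemma}

\begin{proof}
No tree is $0$-weak. Call a rooted tree \emph{$j$-weak} if its root has more than $2\alpha-2$ branches, or fewer than $\Delta/2$ branches that are $j$-good, or at least $\Delta/4-2$ branches that are $(j-1)$-weak. By induction on $j$, if $v\in Z_j$ then the tree rooted at $v$ is $j$-weak, even after removal of any one or two branches.

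By \eqref{good}, the probability $w_j$ that $\T$ is $j$-weak satisfies
\[
 w_j\le\P\big(\Po(\alpha)>2\alpha-2\big)+\P\big(\Po(\Delta-2)<\Delta/2\big)+\P\big(\Po(\alpha w_{j-1})\ge\Delta/4-2\big).
\]
For large $\alpha$, induction gives $w_j\le\alpha^{-2}$. Along a path in $Z_J$, all the hanging trees are $J$-weak. So the expected number of such paths of length $k$ from the root is at most $\alpha^k\alpha^{-2k}$, which tends to $0$.
\end{proof}

\subsection{Optimality on the random graph}

Write $e(A)$ for the number of edges inside $A$, and $e(A,B)$ for the number between disjoint sets $A$ and $B$.

\begin{lemma}\label{expand}
With high probability $G$ has the following properties.
\begin{enumerate}
\item[(i)] $e(A)\le\kappa|A|$ whenever $|A|\le\delta N$.
\item[(ii)] $e(A,B)\ge e(A)+\alpha\delta^2N/10$ whenever $A,B$ are disjoint and $|B|\ge|A|\ge\delta N$.
\end{enumerate}
\end{lemma}

\begin{proof}
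The expected number of sets of size $xN\le\delta N$ that violate (i) is at most
\[
 \Big(\frac ex\Big(\frac{e\alpha x}{2\kappa}\Big)^{\kappa}\Big)^{xN}\le\Big(\frac x{2\delta}\Big)^{xN}.
\]
The sum over all sizes tends to $0$. For (ii) we may take $|A|=|B|=xN$ with $x\ge\delta$. By Chernoff's bounds, $e(A,B)\ge0.8\alpha x^2N$ and $e(A)\le0.7\alpha x^2N$, except with probability $2e^{-\alpha x^2N/50}\le2\alpha^{-4xN}$. There are at most $(e/x)^{2xN}\le\alpha^{2xN}$ such pairs.
\end{proof}

Transfer the nested sets $S_j$ and the numbers $\psi_{ik}\in[-1,1]$ to $G$. Define $L_j$ and $Z_j$ on $G$ by the same rules as on $\T$, and define $\theta_i$ for $i\in S_J$ by the first identity of Lemma \ref{flow}. The other relations of that lemma hold up to a total error $o(N)$.

Sum $\psi_{ik}$ over $i\in S$ and $k\in\partial i$. The edges inside $S$ cancel, and each cut edge contributes at most $1$. Thus $f_h(S)\ge\sum_{i\in S}(\theta_i-h)-o(N)$ for all $S\subseteq S_J$, with equality up to $o(N)$ for $S=S_{-1}$. On the tree, $\theta_i-h$ is negative exactly on $S_{-1}$ and exceeds $h_0-h$ outside $S_0$. Hence
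\begin{equation}\label{inside}
 f_h(S)\ge f_h(S_{-1})+(h_0-h)|S\setminus S_0|-o(N)\qquad\text{for all }S\subseteq S_J .
\end{equation}
The next lemma replaces the restriction $S\subseteq S_J$ by a restriction on the size alone.

\begin{lemma}\label{opt}
Every set $S$ with $|S|\le|S_0|$ satisfies $f_h(S)\ge f_h(S_{-1})-o(N)$.
\end{lemma}

\begin{proof}
For $A$ disjoint from $S_j$, put $g_j(A)=f_{h_j}(S_j\cup A)-f_{h_j}(S_j)$. For disjoint $A$ and $B$,
\begin{equation}\label{add}
 g_j(A\cup B)=g_j(A)+g_j(B)-2e(A,B).
\end{equation}
On the tree $S_j$ is a ground state. So on $G$ we have $g_j(\{v\})\ge0$ for all but $o(N)$ vertices $v\notin S_j$. By Lemma \ref{finite}, all but $o(N)$ vertices of $Z_J\setminus S_J$ lie in components of that set on whose subsets $g_J$ is nonnegative. Hence
\begin{equation}\label{exc}
 g_J(P)\ge-o(N)\qquad\text{for all }P\subseteq Z_J\setminus S_J .
\end{equation}

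Let $S$ minimize $f_h$ among sets of size at most $|S_0|$. In particular no subset of $S$ has lower energy. Put $A_j=S\setminus S_j$. Counting edges gives
\begin{equation}\label{split}
 f_h(S)-f_h(S\cap S_j)=g_j(A_j)+(h_j-h)|A_j|+2e(A_j,S_j\setminus S).
\end{equation}

\emph{Step 1: $A_0$ is small.} Take $j=0$ in \eqref{split}. The left side is at most $0$, and $g_0(A_0)\ge-2e(A_0)-o(N)$ by \eqref{add}. So $e(A_0,S_0\setminus S)\le e(A_0)+o(N)$. The size constraint gives $|S_0\setminus S|\ge|A_0|$. Lemma \ref{expand}(ii) now forces $|A_0|\le\delta N$.

\emph{Step 2: decay across the layers.} Let $1\le j\le J$ and $v\in A_j$. Removing $v$ from $S$ does not lower the energy. So, with $o(N)$ exceptions,
\[
 \deg v-2\deg_Sv-h-\tau U_v\le0\le g_j(\{v\})=\deg v-2\deg_{S_j}v-h_j-\tau U_v ,
\]
where $\deg_Av$ counts the neighbours of $v$ in $A$. Thus $\deg_{S_j\setminus S}v\le\deg_{A_j}v$, and
\[
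 \deg_{L_j}v\le\deg_{L_j\cap S}v+\deg_{A_j}v=\deg_{A_{j-1}}v .
\]
Put $Q_j=A_j\setminus Z_j$. By the definition of $Z_j$, all but $o(N)$ vertices of $Q_j$ have at least $\Delta/4=6\kappa$ neighbours in $Q_{j-1}$. Lemma \ref{expand}(i), applied to $Q_j\cup Q_{j-1}\subseteq A_0$, gives
\[
 6\kappa|Q_j|\le2\kappa\big(|Q_j|+|Q_{j-1}|\big)+o(N).
\]
So $|Q_j|\le|Q_{j-1}|/2+o(N)$, and $|Q_J|\le|A_0|/(4\alpha^2)+o(N)$.

\emph{Step 3: the energy balance.} Vertices of $Q_J$ have degree at most $2\alpha$. Add them one at a time to $A_J\cap Z_J$. By \eqref{add} and \eqref{exc},
\[
 g_J(A_J)\ge-4\alpha|Q_J|-o(N)\ge-|A_0|/\alpha-o(N).
\]
Now use \eqref{split} with $j=J$, and apply \eqref{inside} to $S\cap S_J$. We get
\[
 f_h(S)\ge f_h(S_{-1})+\big(h_0-h-1/\alpha\big)|A_0|-o(N).
\]
The coefficient of $|A_0|$ is nonnegative by \eqref{slack}.
\end{proof}

\subsection{Cost and sensitivity of the solver}

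\begin{proof}[Proof of Theorem \ref{main}(a)]
We have $|S_{-1}|=sN+o(N)$, and $|S_0|>sN$ with high probability. So Lemma \ref{opt} gives $|b_N(m)-\cut(S_{-1})/N|\le\tau+o(1)$. By the case of equality in Lemma \ref{energy}, the limit of $\cut(S_{-1})/N$ is within $\tau$ of the expression \eqref{bethe} evaluated at $(h,X^h)$.

We now show the dependence on $\tau$ in the notation, writing $h_\tau$ and $X^h_\tau$. Let $\tau\to0$ along a sequence on which $h_\tau$ converges, and call the limit $h$. The plus fixed point $X$ of \eqref{rde} at field $h$ satisfies $X^h_\tau\le X\le X_\tau^{h-\tau}$. By \eqref{slack}, $h\le\bar h$ for small $\tau$. So Lemma \ref{branch}(ii) shows that $X^{h_\tau}_\tau\to X$ in $L^1$. Consequently $X$ carries $m$, it is regular, and $b_N(m)\to\bBP$. It is stable by \eqref{sides} and Lemma \ref{walk}.

For small $\tau$ and large fixed $t$, the output of Algorithm \ref{alg} at field $h_\tau$ differs from $S_{-1}$ on an arbitrarily small fraction of the vertices. Correcting its size then costs an arbitrarily small fraction of the edges. This gives accuracy $\eta$.

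It remains to bound the sensitivity. Fix $\tau$ and $t$. The $t$-neighbourhoods of the random vertices $a$ and $b$ converge to those of two independent trees, and their sizes are uniformly integrable. Consider a path $a=v_0,\dots,v_k$ in the first tree. Let $V_i$ be the field at $v_i$, in the relevant round, without the messages that come along the path or from $b$. The output at $v_k$ can change only if
\[
 y\mapsto\big[V_{k-1}+[\cdots+[V_0+y]\cdots]\big]
\]
is not constant on $[-1,1]$. This requires the walk with steps $V_0,\dots,V_{k-1}$ to have $R_k<2$. The $V_i$ are independent, with laws of the form $X^{h_\tau,t'}$. By Lemmas \ref{walk} and \ref{branch}(i), the sensitivity is at most
\[
 2\sum_{k\ge0}(k+1)(1-\eps)^k+o(1)=2\eps^{-2}+o(1).
\]
The bound does not depend on $\tau$ or $t$. Letting $\tau\to0$ and $t\to\infty$ slowly with $N$, along a diagonal sequence, gives an optimal rule of bounded sensitivity.
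\end{proof}

\section{Behavior beyond and near the instability}

\subsection{Divergence of the sensitivity}

The following proposition completes the proof of Theorem \ref{main}(b).

\begin{proposition}\label{nec}
Let $\alpha>0$ and $m\in[0,1)$. Suppose that some optimal rule has bounded sensitivity along a sequence $N\to\infty$. Then there is a fixed point that carries $m$ and is not unstable. Along a subsequence, $b_N(m)$ converges in probability to its Bethe cost.
\end{proposition}

\begin{proof}
\emph{Step 1: a local limit.} Put $S=S(G,\xi)$ and $S'=S(G+ab,\xi)$. The Efron--Stein inequality gives $\operatorname{Var}b_N(m)\to0$, so we may assume that $b_N(m)$ tends to a constant. Pass to a subsequence on which the following converge jointly in law: the empirical distribution of rooted neighbourhoods of $(G,S)$, and the neighbourhoods of $a$ and $b$ marked by both $S$ and $S'$. Call the limits $\mu$, $T_a$ and $T_b$.

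Almost surely $\mu$ is the law of a unimodular subset of $\T$, with density $s$ and with $\lim b_N(m)$ cut edges per vertex. Given $\mu$, the marked trees $(T_a,S)$ and $(T_b,S)$ are independent with law $\mu$.

The empirical distribution of $(G+ab,S')$ has the same limit $\mu$, because $|S\triangle S'|$ is tight. Also, $G+ab$ with its distinguished edge is within $o(1)$ in total variation of $G$ with a uniformly chosen edge. So, given $\mu$, the tree obtained by joining $T_a$ and $T_b$, marked by $S'$, is $\mu$ seen from a typical directed edge.

By Fatou's lemma, $\E(|S\triangle S'|\mid\mu)<\infty$ almost surely in the limit. We fix a typical $\mu$ from now on.

\emph{Step 2: a field.} Say that a pair $(k,c)\in\Z^2$ \emph{occurs} if, with positive $\mu$-probability, some finite modification of $S$ changes its size by $k$ and its cut by $c$. Suppose $(k,c)$ and $(-k',c')$ occur, with $k,k'>0$. Then $k'c+kc'\ge0$. Otherwise, with probability bounded away from zero, $G$ would contain linearly many well separated copies of both modifications. Applying them in the ratio $k':k$ would keep the size and save order $N$ edges, contrary to optimality. In the same way, $c\ge0$ if $(0,c)$ occurs.

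Both signs of $k$ occur, since $0<s<1$. So $h=\inf\{c/k:(k,c)\text{ occurs},\ k>0\}$ is finite, and $c\ge hk$ for every pair that occurs. Thus $S$ is almost surely a ground state in the constant field $h$.

\emph{Step 3: a fixed point.} Take the whole rooted tree or any branch of it, and compute energies within it. Let $E^{\rm in}$ and $E^{\rm out}$ be the infima of the energy change over finite modifications that leave its root inside and outside the set, respectively. Both are finite, since $S$ is a ground state. Define the field of the root to be $E^{\rm in}-E^{\rm out}$.

Optimizing the branches separately shows that these fields solve the BP equations. The ground state property gives $\{X_i<0\}\subseteq S\subseteq\{X_i\le0\}$. If $i\in S$ and $j\notin S$ are adjacent, then the branch at $j$ has $E^{\rm in}\ge1$ and $E^{\rm out}\le0$. So no edge is defective.

These fields do not change when the reference set is modified at finitely many vertices. Hence $S$ and $S'$ define the same fields on $T_a$, on $T_b$, and on their descendant branches.

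Decorate each rooted tree with the fields of all its descendant branches, including itself, and forget $S$. Let $\nu$ be the resulting law under $\mu$, and let $\Pi$ be the point process of decorated branches at the root. The two descriptions in Step 1 give, for all measurable $F\ge0$,
\[
 \E\sum_{B\in\Pi}F(\Pi-\delta_B,B)=\alpha\int\E\,F(\Pi,B)\,\nu(dB).
\]
This identity characterizes the Poisson process of intensity $\alpha\nu$ \cite[Theorem 4.1]{LP}. So the root field $X$ is a fixed point, and it carries $m$. By Lemma \ref{energy}, its Bethe cost is $\lim b_N(m)$. Iterating the identity shows that along a path $v_0,v_1,\dots$ from the root, the fields $V_0,V_1,\dots$ computed without the path edges are independent copies of $X$.

\emph{Step 4: the support of $X$.} Suppose, for a contradiction, that $X$ is unstable.

First assume that $X$ does not take both signs. Then $\P(X=0)>0$, because $X$ carries $m$. Also $-h$ is an atom of $X$ and is the value of $X$ closest to zero. So $h=0$, and all fields are integers. Then $|X|\sim\Po(\alpha g)$ with $g=1-e^{-\alpha g}$, and $\lambda(2)=\alpha(1-g)$. This exceeds $1$ only if $\alpha>1$ and $g=0$. In that case all fields vanish, and no edge is cut because none is defective. On an infinite tree every nontrivial finite modification then cuts an edge. So $|X|\ge1$ with positive probability, a contradiction.

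Hence $X$ takes both signs. By \eqref{rde} it is unbounded in both directions, so $[X]$ has atoms at $\pm1$. The closed semigroup $\Gamma$ generated by the support of $[X]$ contains $\Z$, and is therefore a group. The support of $X$ is $\Gamma-h$. It meets $(-1,1)$, at a point that must lie in $\Gamma$. So the support of $X$ is $\Gamma$, which is either $\mathbb R$ or $q^{-1}\Z$ for an integer $q\ge1$. Below, $c$ denotes positive constants that do not depend on $k$.

\emph{Step 5: the case $\Gamma=\mathbb R$.} Choose $\eta\in(0,1)$ with $\lambda(2-2\eta)>1$. Every interval of length $\eta$ in $[-2,2]$ contains $X$ with probability at least $c$. Count the paths $a=v_0,\dots,v_{k+1}$ in $T_a$ with
\[
 V_0+\dots+V_i\in(-1+\eta,1)\quad(0\le i\le k),\qquad V_0+\dots+V_{k+1}\in(0,\eta).
\]
Conditioning first on $V_1,\dots,V_k$ shows that their expected number is at least $c\,\alpha^k\P(R_k<2-2\eta)$. This tends to infinity.

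Suppose that $b$ sends the message $-1$, an independent event of positive probability. Then every field along such a path drops by at least $\eta$. So the end of the path lies in $S'\setminus S$. This contradicts $\E|S\triangle S'|<\infty$.

\emph{Step 6: the case $\Gamma=q^{-1}\Z$.} The \emph{down cluster} of a branch consists of the vertices $w$ for which all decorating fields from $w$ up to the root of the branch lie in $(-1,1]$. Define the \emph{up cluster} in the same way with $[-1,1)$. Each is a Galton--Watson process with finitely many types, the type being the field. Its $k$-th generation has mean size at least $c\,\alpha^k\P(R_k<2)$, which grows exponentially. So each cluster is infinite with positive probability.

Let $N^\downarrow_v$ and $N^\uparrow_v$ be the total sizes of these clusters over the branches at $v$. Since $\Pi$ is Poisson, the event $\{X_o=0,\ N_o^\downarrow=N_o^\uparrow=\infty\}$ has positive probability.

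Suppose $X_v=0$, $v\notin S$, and $a$ lies in a down cluster at $v$. Then the message $-1$ from $b$ makes the field of $v$ negative, so $v\in S'$. The symmetric statement holds for $v\in S$, up clusters and the message $+1$. Mass transport now gives
\[
 \E|S\triangle S'|\ge c\,\E\big(N_o^\downarrow1_{o\notin S}+N_o^\uparrow1_{o\in S};\,X_o=0\big)=\infty ,
\]
again a contradiction.
\end{proof}

\subsection{Stable fixed points with the wrong cost}

The mechanism behind Theorem \ref{fail} is as follows. Just before the plus state loses stability, its energy can be lowered by enlarging $S$ by a small positive fraction of the vertices. Normally the size constraint forbids this. At an integer field, however, a fraction of order $1/\alpha$ of the vertices can leave $S$ at no cost in energy, and this makes room for the enlargement.

\begin{proof}[Proof of Theorem \ref{fail}]
Let $h$ be a large integer. The messages of the plus fixed point lie in $\{-1,0,1\}$. Describe their law by $F=(z,y)$, with $z=\P(u=-1)$ and $y=\P(u\le0)$. The recursion is
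\[
 T(z,y)=\big(\P(X\le-1),\,\P(X\le0)\big),\qquad X=-h+\Po(\alpha(1-y))-\Po(\alpha z),
\]
with independent Poisson variables. The map $T$ is increasing in $F$ and analytic in $(\alpha,F)$. The plus fixed point $F_\alpha=(z_\alpha,y_\alpha)=\lim_n T^n(0,0)$ lies below every \emph{supersolution}, that is, every $F$ with $TF\le F$.

With $p_k=\P(X=k)$, the Jacobian of $T$ is
\[
 M=\alpha\begin{pmatrix}p_0&p_{-1}\\p_1&p_0\end{pmatrix}.
\]
An integer walk with $R_k<2$ stays on two adjacent sites. So at a fixed point the Perron eigenvalue $\lambda=\alpha(p_0+\sqrt{p_1p_{-1}})$ of $M$ equals $\lambda(2)$.

\emph{Step 1: the end of the branch.} The set of $\alpha\ge h$ with $y_\alpha\le1/4$ is closed, because $y_\alpha$ is an increasing limit of continuous functions. It contains all large $\alpha$, for which $(1/4,1/4)$ is a supersolution. It does not contain $h$, since $\P(\Po(h)\le h)>1/4$. Let $\alpha_h>h$ be its minimum, and let $F_0=(z_0,y_0)$ be the plus fixed point there. We have $0<z_0<y_0$.

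Let $v$ be the Perron vector of $M$ at $F_0$. If $\lambda>1$, then $F_0-\eta v$ is a smaller supersolution for small $\eta>0$, which is impossible. So $\lambda\le1$. In particular $X$ is regular, and $2\alpha\rho_-\le\lambda\le2\alpha\rho_+$. By \eqref{sides}, $y_0<s_+<1/4$.

If $\lambda<1$, then $F_0+\eta v$ is a strict supersolution. It remains one for slightly smaller $\alpha$, contrary to the choice of $\alpha_h$. Hence $\lambda=1$, and Lemma \ref{llt} gives
\begin{equation}\label{half}
 \alpha_hp_k\to1/2\qquad\text{as }h\to\infty,\text{ for }|k|\le3 .
\end{equation}
In particular $\partial_\alpha\P(X\le k)=-(1-y)p_k+zp_{k+1}<0$ for $k=-1,0$, in a neighbourhood of $(\alpha_h,F_0)$.

\emph{Step 2: reduction to one variable.} Since $M_{22}$ is close to $1/2$, the equation $y=T_2(z,y)$ has a local analytic solution $\hat y(z,\alpha)$. It satisfies $\partial_z\hat y>0>\partial_\alpha\hat y$. Put $\Psi(z,\alpha)=T_1(z,\hat y)-z$. Then $\partial_\alpha\Psi<0$, and
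\[
 \partial_z\Psi=M_{11}-1+\frac{M_{12}M_{21}}{1-M_{22}}
\]
has the sign of $\lambda-1$.

The nearby fixed points thus form an analytic curve $\alpha=A(z)$. We have $A\ge\alpha_h$ by the choice of $\alpha_h$. The function $A$ is not constant, because $F_0$ is the least fixed point. So near $z_0$ we have $A'<0$ on the left and $A'>0$ on the right. This has two consequences.

First, for $\alpha$ slightly above $\alpha_h$ the point $F_0$ is a supersolution. So $F_\alpha\le F_0$, and $F_\alpha\to F_0$ as $\alpha\downarrow\alpha_h$, since every limit point is a fixed point. Hence $F_\alpha$ lies on the left part of the curve. There $\partial_z\Psi=-A'\,\partial_\alpha\Psi<0$, so $F_\alpha$ is stable.

Second, $\Psi(z,\alpha_h)>0$ for $z$ slightly above $z_0$. The Bethe cost \eqref{bethe} equals $hs+\mathcal B(F)$, where
\[
 \mathcal B(z,y)=\alpha zy-\E X_-,\qquad\partial_z\mathcal B=\alpha(y-T_2),\qquad\partial_y\mathcal B=\alpha(z-T_1).
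\]
At $\alpha=\alpha_h$ we get $\frac d{dz}\mathcal B(z,\hat y(z))=-\alpha\,\partial_z\hat y\,\Psi$. Therefore
\begin{equation}\label{lower}
 \mathcal B(z,\hat y(z))<\mathcal B(F_0)\qquad\text{for }z\text{ slightly above }z_0 .
\end{equation}

\emph{Step 3: a set with this energy.} The point in \eqref{lower} is not a fixed point, but its value can be realized. Keep $\alpha=\alpha_h$ and fix such a $z$. Declare each directed edge of $\T$ a \emph{seed} independently with a small probability $\gamma$. Start from $u\equiv1$ and update in parallel as follows.
\begin{itemize}
\item The proposed new message is $-1$ on a seed and $[x_{i\to j}]$ elsewhere.
\item A proposal of $-1$ for a message not yet equal to $-1$ is accepted independently with probability $\pi_n$ in round $n$. If it is refused, the message is set to $0$. All other proposals are accepted.
\item The number $\pi_n\in[0,1]$ is the largest that keeps $\P(u=-1)\le z$.
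\end{itemize}
By induction every message is nonincreasing, so the messages converge. Messages from disjoint branches are independent. With $T^\gamma=\gamma+(1-\gamma)T$, their law evolves by the increasing map $F\mapsto(\min(z,T_1^\gamma F),T_2^\gamma F)$.

The limit law $F^\gamma=(z',y')$ is at least $F_0$. It is at most $(z,\hat y(z)+3\gamma)$, which is a supersolution of this map because $M_{22}\le2/3$. From $y'\ge T_2(z',y')$ we get $y'\ge\hat y(z')$. Hence $T_1^\gamma F^\gamma>T_1(z',\hat y(z'))\ge z'$, which forces $z'=z$. Thus $F^\gamma\to(z,\hat y(z))$ as $\gamma\to0$.

On edges that are not seeds, the limiting messages satisfy $u=[x]$, except that $u$ may be $0$ when $x\le-1$. Let $S=\{i:X_i\le0\}$. Consider a cut edge with $i\in S$, $j\notin S$ and no seed in either direction. If $u_{i\to j}=1$, then $x_{i\to j}\ge1$, and $X_i\le0$ forces $u_{j\to i}=-1$. But then $x_{j\to i}\le-1$ and $X_j\le0$, which is false. So $u_{i\to j}\le0$, and $X_j\ge1$ gives $x_{j\to i}\ge1$ and $u_{j\to i}=1$. The edge is not defective. Lemma \ref{energy} yields
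\begin{equation}\label{real}
 \mathsf e(S)\le\mathcal B(F^\gamma)+2\alpha\gamma .
\end{equation}
The density of $S$ is $T_2F^\gamma$, which tends to $\hat y(z)$ as $\gamma\to0$.

\emph{Step 4: restoring the size.} Call $i$ \emph{free} if $X_i=0$ and every neighbour $k$ has $|x_{k\to i}|\ge2$ and $u_{k\to i}=[x_{k\to i}]$. Then each $X_k$ is nonzero and has the sign of $u_{k\to i}$. So free vertices are not adjacent. Removing one from $S$ lowers the cut by $\sum_ku_{k\to i}=h$, which leaves the energy unchanged.

As $\gamma\to0$ and then $z\downarrow z_0$, the density of free vertices tends to
\[
 \omega=e^{-\alpha_h(p_{-1}+p_0+p_1)}\,\P(W'=h),\qquad W'=\Po(\alpha_h\P(X\ge2))-\Po(\alpha_h\P(X\le-2)).
\]
The two rates of $W'$ differ by $O(1)$ from those of $X+h$. By \eqref{local} and \eqref{half}, $\P(W'=h)\sim p_0$ and $\alpha_h\omega\to e^{-3/2}/2>0.11$ as $h\to\infty$.

By \eqref{lower} and \eqref{real} we can now fix $z$, then $\gamma$, and then $\eta>0$ so that three conditions hold:
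\begin{itemize}
\item the density of $S$ is within $0.001/\alpha_h$ of $y_0$;
\item the density of free vertices exceeds $0.11/\alpha_h$;
\item $\mathsf e(S)\le\mathcal B(F_0)-3\eta$.
\end{itemize}
Removing free vertices independently with a suitable probability gives a set of the same energy density and of any density
\[
 s\in\mathcal I=\big[\,y_0-0.105/\alpha_h,\ y_0-0.005/\alpha_h\,\big].
\]
Transferring it to $G$ shows that $b_N(1-2s)\le hs+\mathcal B(F_0)-3\eta+o(1)$ at $\alpha=\alpha_h$.

By \eqref{half}, $y_0-z_0=p_0\sim1/(2\alpha_h)$, so $\mathcal I\subset(z_0,y_0)$. For $\alpha$ close enough to $\alpha_h$ from above, the stable fixed point $F_\alpha$ therefore carries every $m\in\mathcal M_h=1-2\mathcal I$. Its Bethe cost is then within $\eta$ of $hs+\mathcal B(F_0)$. Raising the degree adds $(\alpha-\alpha_h)N/2+o(N)$ edges, and the optimal cut grows by at most that much. Any sufficiently small $\eta_h\le\eta$ completes the proof.
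\end{proof}

\section{Discussion}

At large degree the phase diagram of \cite{SZ} is correct up to a window of relative width $\alpha^{-1/2+o(1)}$, and its instability line is given to that accuracy by \eqref{sstar}. The formula has a simple reading. The field of a vertex is nearly Gaussian with variance $\alpha$, so $2\sqrt\alpha\,I(s)$ is the mean number of neighbours whose field lies in an interval of length $2$ around zero. The transition occurs when this number reaches one.

On the scale $1/\alpha$, local stability is no longer a valid test of exactness. In Theorem \ref{fail} a small but extensive rearrangement beats a stable fixed point, and a linear analysis cannot see it. The theorem says nothing about unstable fixed points of the same magnetization. It remains possible that the smallest Bethe cost over all fixed points carrying $m$ is a lower bound.

Two further questions are left open. The first is the exact boundary of the solvable phase inside the window. The second is its location at moderate degree, in particular for bisection. Proposition \ref{nec} applies there, but the layering argument needs many neighbours per layer, and Theorem \ref{fail} shows that no general argument based on stability alone can replace it.

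\begin{thebibliography}{99}
\bibitem{FA} Y. Fu and P. W. Anderson. Application of statistical mechanics to NP-complete problems in combinatorial optimisation. \emph{J. Phys. A}, 19:1605, 1986.
\bibitem{SZ} P. \v{S}ulc and L. Zdeborov\'a. Belief propagation for graph partitioning. \emph{J. Phys. A}, 43:285003, 2010. arXiv:0912.3563.
\bibitem{MP} M. M\'ezard and G. Parisi. The cavity method at zero temperature. \emph{J. Stat. Phys.}, 111:1, 2003.
\bibitem{AT} J. R. L. de Almeida and D. J. Thouless. Stability of the Sherrington--Kirkpatrick solution of a spin glass model. \emph{J. Phys. A}, 11:983, 1978.
\bibitem{VY} N. Varma and Y. Yoshida. Average sensitivity of graph algorithms. In \emph{Proc. ACM--SIAM Symposium on Discrete Algorithms}, 2021.
\bibitem{LM} M. J. Luczak and C. McDiarmid. Bisecting sparse random graphs. \emph{Random Structures Algorithms}, 18:31, 2001.
\bibitem{Percus} A. G. Percus, G. Istrate, B. Gon\c{c}alves, R. Z. Sumi and S. Boettcher. The peculiar phase structure of random graph bisection. \emph{J. Math. Phys.}, 49:125219, 2008.
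\bibitem{DMS} A. Dembo, A. Montanari and S. Sen. Extremal cuts of sparse random graphs. \emph{Ann. Probab.}, 45:1190, 2017.
\bibitem{JS} A. Jagannath and S. Sen. On the unbalanced cut problem and the generalized Sherrington--Kirkpatrick model. arXiv:1707.09042.
\bibitem{CCKS} A. Coja-Oghlan, O. Cooley, M. Kang and K. Skubch. The minimum bisection in the planted bisection model. arXiv:1505.02985.
\bibitem{GPY} R. Gheissari, W. Perkins and C. Yap. Fixed-magnetization Ising on random graphs up to reconstruction. arXiv:2511.16620.
\bibitem{FL} S. Franz and M. Leone. Replica bounds for optimization problems and diluted spin systems. \emph{J. Stat. Phys.}, 111:535, 2003.
\bibitem{Hajek} B. Hajek. Performance of global load balancing by local adjustment. \emph{IEEE Trans. Inform. Theory}, 36:1398, 1990.
\bibitem{AS} V. Anantharam and J. Salez. The densest subgraph problem in sparse random graphs. \emph{Ann. Appl. Probab.}, 26:305, 2016.
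\bibitem{AB} D. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. \emph{Ann. Appl. Probab.}, 15:1047, 2005.
\bibitem{CP} A. Coja-Oghlan and W. Perkins. Belief propagation on replica symmetric random factor graph models. arXiv:1603.08191.
\bibitem{AL} D. Aldous and R. Lyons. Processes on unimodular random networks. \emph{Electron. J. Probab.}, 12:1454, 2007.
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{Petrov} V. V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.
\end{thebibliography}

\end{document}
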